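# A Short Proof of the Sum-of-Squares Condition for Output Feedback Control of Scalar Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the output feedback theorem of Gahlawat and Peet. The theorem concerns a scalar, uniformly parabolic Partial Differential Equation (PDE) on an interval, with polynomial coefficients, a Dirichlet condition at one end, and Neumann actuation and point measurement at the other. It asserts that a solution of certain Linear Matrix Inequalities (LMIs) yields an exponentially stabilizing observer-based controller. We evaluate the LMIs only on compactly supported functions, where one identity covers both the controller and the observer. We then use Finsler's argument to absorb the boundary terms into a scalar gain without calculating them. Under the original hypotheses, the resulting controller also attains the endpoint decay rate and allows any initial state of the observer.

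## I. Introduction

Lyapunov proofs for boundary-controlled PDEs tend to be long, because each integration by parts leaves boundary terms that the gains must be designed to cancel. We show that this calculation can be avoided for the system

$$
\begin{gathered}
w_t=a(x)w_{xx}+b(x)w_x+c(x)w,\qquad x\in[0,1],\\
w(0,t)=0,\qquad w_x(1,t)=u(t),
\end{gathered}\tag{1}
$$

in which only $w(1,t)$ is measured. Throughout, $a,b,c$ are polynomials and $a\ge\alpha>0$ on $[0,1]$.

Several methods stabilize systems of this kind. Backstepping [3], [4] maps the plant and the estimation error to stable target systems, which requires solving PDEs for the kernels of the transformations. Modal methods [5], [6] place finitely many eigenvalues and estimate the remaining modes by Sturm–Liouville theory. A recent design for abstract parabolic systems [7] combines spectral decomposition with Galerkin approximation.

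The Sum-of-Squares (SOS) method instead searches for Lyapunov operators by semidefinite programming. Gahlawat and Peet developed it for (1) in [1], [2], and later work extends convex synthesis through partial integral equations [8]. The main result of [1] is its Theorem 6, which turns a solution of the LMIs into an output feedback controller. Its proof uses two five-term calculations of Lyapunov derivatives, an inversion formula for operators with semi-separable kernels, and separate changes of variables for the controller and the observer.

Our goal is to prove that theorem without these steps. Section IV recalls the finite-dimensional idea that we borrow. Section V shows that the LMIs give strict dissipation on compactly supported functions. Section VI inverts the Lyapunov operators using their positivity. Section VII restores the one missing degree of freedom, the value at $x=1$, and writes down the gains. The theorem follows in Section VIII, and Section IX compares the argument with earlier ones. The Appendix, which the main proof does not use, also recovers the particular gains of [1].

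## II. Notation

All functions are real-valued. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(0,1)$, and a prime for $d/dx$. The space

$$\mathcal H=\{f\in H^1(0,1):f(0)=0\}$$

carries the norm $\|f'\|$, which dominates both $\|f\|$ and $|f(1)|$. The test functions $C_c^\infty(0,1)$ are dense in its subspace $H_0^1=\{f\in\mathcal H:f(1)=0\}$.

A triple of polynomials defines the operator

$$\mathcal X_{\{M,K_1,K_2\}}f=Mf+\mathcal Kf,\qquad(\mathcal Kf)(x)=\int_0^1K(x,\xi)f(\xi)\,d\xi,$$

where $K=K_1$ for $\xi\le x$ and $K=K_2$ for $\xi>x$. Derivatives of $K$ are taken separately on the two triangles.

We set $\beta=b-a'$ and denote the differential expression in (1) and its formal adjoint by

$$\mathcal Af=af''+bf'+cf,\qquad\mathcal A^\dagger f=(af)''-(bf)'+cf.$$

## III. Problem Statement

We seek scalars $R_1,L_2$ and smooth functions $R_2,L_1$ such that (1) is stabilized by

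$$
\begin{gathered}
u(t)=R_1\hat w(1,t)+\langle R_2,\hat w(t)\rangle,\\
\hat w_t=\mathcal A\hat w+L_1e(1,t),\qquad\hat w(0,t)=0,\qquad\hat w_x(1,t)=u(t)+L_2e(1,t),
\end{gathered}\tag{2}
$$

where $e=\hat w-w$. A *solution* is a pair $(w,\hat w)$ that is continuous in $L_2(0,1)^2$ for $t\ge0$ and that, for $t>0$, is continuously differentiable in that space, takes values in $H^2(0,1)^2$ and satisfies (1)–(2). This includes classical solutions.

Define on $\mathcal H$ the bounded bilinear form and functionals

$$\mathfrak a(f,g)=\int_0^1(-af'g'+\beta f'g+cfg)\,dx,$$

$$\mathcal Rf=R_1f(1)+\langle R_2,f\rangle,\qquad\mathcal Lf=a(1)L_2f(1)+\langle L_1,f\rangle.$$

One integration by parts shows that every solution satisfies, for all $g,h\in\mathcal H$,

$$
\begin{aligned}
\langle w_t,g\rangle&=\mathfrak a(w,g)+a(1)g(1)\,\mathcal R(w+e),\\
\langle e_t,h\rangle&=\mathfrak a(e,h)+e(1)\,\mathcal Lh.
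\end{aligned}\tag{3}
$$

### A. Existence and Uniqueness

The stability estimate below applies to any solution and does not rely on this subsection. For existence we use the standard generation theorem [12]. Let $Y$ be a Hilbert space densely and continuously embedded in a Hilbert space $X$. If a bounded bilinear form $\mathfrak b$ on $Y$ satisfies $\mathfrak b(F,F)\le-c_1\|F\|_Y^2+c_2\|F\|_X^2$ with $c_1>0$, then the operator on $X$ representing $\mathfrak b$ generates an analytic semigroup.

The sum of the right-hand sides of (3) is such a form on $\mathcal H\times\mathcal H$, by $f(1)^2\le2\|f\|\|f'\|$ and Young's inequality. Testing first in $C_c^\infty$ and then in $\mathcal H$ identifies the domain of its operator with the $H^2$ pairs that satisfy the boundary conditions. Hence, for any gains, all square-integrable initial data produce a unique solution.

## IV. A Framework for Eliminating the Gains

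Consider first the ODE $\dot x=Ax+Bu$. Suppose that $P>0$ and that $AP+PA^T$ is negative definite on $\ker B^T$. Finsler's lemma [9] gives

$$AP+PA^T-2kBB^T<0$$

for all large $k$, so $u=-kB^TP^{-1}x$ is stabilizing. Dually, for an output $Cx$, if $Q>0$ and $QA+A^TQ$ is negative definite on $\ker C$, then $-kQ^{-1}C^T$ is a stabilizing observer gain for large $k$. This elimination of the gains is standard for LMIs [11], and the underlying theory of quadratic forms in Hilbert space goes back to Hestenes [10].

For (1), both $B^T$ and $C$ are multiples of evaluation at $x=1$. Their kernel in $\mathcal H$ is $H_0^1$. It should therefore suffice to prove strict negativity on test functions, for which no boundary terms arise.

## V. Sum-of-Squares Conditions on Test Functions

We first recall the definitions from [1]. Let $Z_d$ be the vector of monomials of degree at most $d$, and set

$$(\mathcal Zf)(x)=\begin{bmatrix}Z_{d_1}(x)f(x)\\ \int_0^xZ_{d_2}(x,\xi)f(\xi)\,d\xi\\ \int_x^1Z_{d_2}(x,\xi)f(\xi)\,d\xi\end{bmatrix}.$$

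For $\epsilon\ge0$, the set $\Xi_{d_1,d_2,\epsilon}$ consists of the triples with $\mathcal X_{\{M,K_1,K_2\}}=\epsilon I+\mathcal Z^*U\mathcal Z$ for some symmetric matrix $U\ge0$. The multiplier of this operator is $\epsilon+Z_{d_1}^TU_{11}Z_{d_1}$, where $U_{11}$ is the leading block of $U$. Thus

$$M\ge\epsilon,\qquad K_2(x,\xi)=K_1(\xi,x),\qquad\mathcal X_{\{M,K_1,K_2\}}\ge\epsilon I.\tag{4}$$

We use nothing else about $\Xi$. In particular, $K$ is symmetric and is continuous across the diagonal.

Let $\mathcal G$ be either of $\mathcal A,\mathcal A^\dagger$, and let $\mathcal G^\dagger$ be the other. Put $J(x)=(\partial_xK_1-\partial_xK_2)(x,\xi)|_{\xi=x}$, and define $\Omega_{\mathcal G}(M,K_1,K_2)=\{\hat M,\hat K_1,\hat K_2\}$ by

$$\hat M=\mathcal GM+(\mathcal G^\dagger1)M+2aJ-\frac{\pi^2}{2}\alpha\epsilon,\qquad\hat K_i=(\mathcal G_x+\mathcal G_\xi)K_i.\tag{5}$$

The subscript on $\mathcal G$ names the variable in which it acts. Since $\mathcal A1=c$, $\mathcal A^\dagger1=a''-b'+c$ and $K_1(x,x)=K_2(x,x)$, the two maps of [1] are exactly

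$$\Omega_c=\Omega_{\mathcal A},\qquad\Omega_s=\Omega_{\mathcal A^\dagger}.$$

**Lemma 1.** *Let $\epsilon>0$ and $\{M,K_1,K_2\}\in\Xi_{d_1,d_2,\epsilon}$. Let $\mathcal P$ and $\hat{\mathcal P}$ be the operators of this triple and of its image under $\Omega_{\mathcal G}$. If $\hat{\mathcal P}\le-2\mu\mathcal P$, then*

$$\langle\mathcal G\mathcal Pz,z\rangle+\mu\langle\mathcal Pz,z\rangle\le-\frac{\alpha\epsilon}{3}\|z'\|^2\qquad\text{for all }z\in C_c^\infty(0,1).$$

*Proof.* We have $\mathcal Gz=(az')'\pm\beta z'+(\mathcal G1)z$, and the same formula holds for $\mathcal G^\dagger$ with the opposite sign. The product rule therefore gives

$$\mathcal G(Mz)+M\mathcal G^\dagger z=2(aMz')'+\big(\mathcal GM+(\mathcal G^\dagger1)M\big)z.\tag{6}$$

By Leibniz's rule, $(\mathcal Kz)'=\int_0^1\partial_xK\,z\,d\xi$ and $(\mathcal Kz)''=Jz+\int_0^1\partial_x^2K\,z\,d\xi$. Hence

$$\mathcal G\mathcal Kz=aJz+\int_0^1(\mathcal G_xK)(\cdot,\xi)z(\xi)\,d\xi.\tag{7}$$

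Pair (6) with $z$ and (7) with $2z$. The left side of (6) yields $2\langle\mathcal G(Mz),z\rangle$. In the double integral, the symmetry of $K$ lets us replace $2\mathcal G_xK$ by $(\mathcal G_x+\mathcal G_\xi)K$. Adding the two results gives

$$2\langle\mathcal G\mathcal Pz,z\rangle=\langle\hat{\mathcal P}z,z\rangle+\frac{\pi^2}{2}\alpha\epsilon\|z\|^2-2\int_0^1aM(z')^2dx.\tag{8}$$

Since $z$ vanishes at both ends, $2|z(x)|\le\int_0^1|z'|\le\|z'\|$, so $\|z\|^2\le\frac14\|z'\|^2$. The claim follows from $aM\ge\alpha\epsilon$ and $\frac{\pi^2}{8}-2<-\frac23$. ∎

## VI. Inversion of the Lyapunov Operator

The gains in Section IV involve only $B^TP^{-1}$ and $Q^{-1}C^T$. Accordingly, we need a formula for the inverse only at the point $x=1$.

**Lemma 2.** *Let $\epsilon>0$, $\{M,K_1,K_2\}\in\Xi_{d_1,d_2,\epsilon}$ and $K_2(0,\cdot)=0$. Then $\mathcal P=\mathcal X_{\{M,K_1,K_2\}}$ is bounded with bounded inverse on both $L_2(0,1)$ and $\mathcal H$. The function $p=\mathcal P^{-1}K_1(1,\cdot)$ is smooth on $[0,1]$, and*

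$$(\mathcal Py)(1)-\langle p,\mathcal Py\rangle=M(1)y(1)\qquad\text{for all }y\in\mathcal H.\tag{9}$$

*Proof.* On $L_2(0,1)$, the operator $\mathcal P$ is bounded, self-adjoint and at least $\epsilon I$, so it has a bounded inverse. The operator $\mathcal K$ is bounded from $L_2(0,1)$ to $\mathcal H$, because $(\mathcal Kf)'=\int_0^1\partial_xK\,f\,d\xi$ and $(\mathcal Kf)(0)=0$. The identities

$$\mathcal Pf=Mf+\mathcal Kf,\qquad\mathcal P^{-1}f=(f-\mathcal K\mathcal P^{-1}f)/M$$

now show that $\mathcal P$ and $\mathcal P^{-1}$ are bounded on $\mathcal H$. The second also shows that $p$ is continuous, and then smooth, since $\mathcal K$ maps $C^j[0,1]$ into $C^{j+1}[0,1]$. Finally, $\langle p,\mathcal Py\rangle=\langle K_1(1,\cdot),y\rangle=(\mathcal Ky)(1)$, which is (9). ∎

## VII. Controller and Observer Synthesis

We need Finsler's lemma only in codimension one, where it amounts to completing a square.

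**Lemma 3.** *Let $\mathfrak q$ be a bilinear form on $\mathcal H$ with $|\mathfrak q(f,g)|\le C\|f'\|\|g'\|$. Suppose that $\eta>0$ and $\mathfrak q(z,z)\le-2\eta\|z'\|^2$ for all $z\in C_c^\infty(0,1)$. Then*

$$\mathfrak q(y,y)\le-\eta\|y'\|^2+(\eta+C+C^2/\eta)\,y(1)^2\qquad\text{for all }y\in\mathcal H.$$

*Proof.* By density, the hypothesis holds on $H_0^1$. Write $y(x)=z(x)+\theta x$ with $\theta=y(1)$ and $z\in H_0^1$. Then $\|y'\|^2=\|z'\|^2+\theta^2$, and

$$\mathfrak q(y,y)\le-2\eta\|z'\|^2+2C|\theta|\|z'\|+C\theta^2\le-\eta\|z'\|^2+(C+C^2/\eta)\theta^2.\qquad∎$$

Now let $\mathcal P=\mathcal X_{\{M,K_1,K_2\}}$ and $\mathcal Q=\mathcal X_{\{N,S_1,S_2\}}$ both be as in Lemma 2. For $k>0$, choose the gains

$$R_1=L_2=-k,\qquad R_2=k\,\mathcal P^{-1}K_1(1,\cdot),\qquad L_1=k\,a(1)\,\mathcal Q^{-1}S_1(1,\cdot).\tag{10}$$

By Lemma 2, $R_2$ and $L_1$ are smooth, and for all $y\in\mathcal H$,

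$$\mathcal R\mathcal Py=-kM(1)y(1),\qquad\mathcal L\mathcal Qy=-k\,a(1)N(1)y(1).\tag{11}$$

## VIII. The LMI Condition for Output-Feedback Stabilization

We now combine the three lemmas.

**Theorem 1.** *Let $d_1,d_2,\hat d_1,\hat d_2\in\mathbb N$ and $\epsilon,\mu,\delta>0$. Suppose that the polynomials $M,K_1,K_2,N,S_1,S_2$ satisfy*

$$
\begin{gathered}
\{M,K_1,K_2\},\ \{N,S_1,S_2\}\in\Xi_{d_1,d_2,\epsilon},\qquad K_2(0,\cdot)=S_2(0,\cdot)=0,\\
-\Omega_c(M,K_1,K_2)-2\mu\{M,K_1,K_2\}\in\Xi_{\hat d_1,\hat d_2,0},\\
-\Omega_s(N,S_1,S_2)-2\delta\{N,S_1,S_2\}\in\Xi_{\hat d_1,\hat d_2,0}.
\end{gathered}
$$

*Put $\nu=\min\{\mu,\delta\}$. Then for every sufficiently large $k$ there is $\gamma>0$ such that all solutions of (1)–(2) with the gains (10) satisfy*

$$\|w(t)\|+\|\hat w(t)\|\le\gamma\big(\|w(0)\|+\|\hat w(0)\|\big)\exp(-\nu t),\qquad t\ge0.$$

Taking $\hat w(0)=0$ and weakening the rate to any $\kappa\in(0,\nu)$ gives [1, Theorem 6].

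*Proof.* By Lemma 2, the forms

$$\mathfrak q_c(f,g)=\mathfrak a(\mathcal Pf,g)+\mu\langle\mathcal Pf,g\rangle,\qquad\mathfrak q_o(f,g)=\mathfrak a(f,\mathcal Qg)+\delta\langle f,\mathcal Qg\rangle$$

have a common bound $C$ on $\mathcal H$. For a test function $z$,

$$\mathfrak a(\mathcal Pz,z)=\langle\mathcal A\mathcal Pz,z\rangle,\qquad\mathfrak a(z,\mathcal Qz)=\langle\mathcal A^\dagger\mathcal Qz,z\rangle.$$

By (4), the last two hypotheses allow us to apply Lemma 1 to $(\mathcal A,\mathcal P,\mu)$ and to $(\mathcal A^\dagger,\mathcal Q,\delta)$. Both forms therefore satisfy the hypothesis of Lemma 3 with $\eta=\alpha\epsilon/6$. Fix any

$$k\ge\frac{\eta+C+C^2/\eta}{\alpha\epsilon}.$$

Since $a(1)M(1)$ and $a(1)N(1)$ are at least $\alpha\epsilon$, Lemma 3 and (11) give, for all $y,e\in\mathcal H$,

$$
\begin{aligned}
\mathfrak a(\mathcal Py,y)+a(1)y(1)\,\mathcal R\mathcal Py&\le-\nu\langle\mathcal Py,y\rangle-\eta\|y'\|^2,\\
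\mathfrak a(e,\mathcal Qe)+e(1)\,\mathcal L\mathcal Qe&\le-\nu\langle\mathcal Qe,e\rangle-\eta\|e'\|^2.
\end{aligned}\tag{12}
$$

Choose $\rho>0$ such that $a(1)|\mathcal Rf|\le2\eta\rho\|f'\|$ on $\mathcal H$. Along a solution, set

$$y=\mathcal P^{-1}w,\qquad V=\langle w,\mathcal P^{-1}w\rangle+\rho^2\langle e,\mathcal Qe\rangle.$$

For $t>0$, Lemma 2 lets us take $g=y$ and $h=\mathcal Qe$ in (3). The only term not covered by (12) is $a(1)y(1)\mathcal Re$, which is at most $2\eta\rho\|y'\|\|e'\|$. Consequently,

$$\tfrac12\dot V=\langle w_t,y\rangle+\rho^2\langle e_t,\mathcal Qe\rangle\le-\nu V-\eta\big(\|y'\|-\rho\|e'\|\big)^2\le-\nu V.$$

Thus $V(t)\le V(0)\exp(-2\nu t)$. Since $\sqrt V$ is a norm equivalent to $\|w\|+\|\hat w\|$, the theorem follows. ∎

## IX. Comparison With Existing Proofs

### A. The Original Argument

The LMIs, the two Lyapunov functionals and the use of their weighted sum come from [1]. The argument that connects them differs in three ways.

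- The two derivative calculations [1, Lemmas 3 and 4] become the single identity (8), which has no boundary terms. The sharp Wirtinger inequality is not needed.
- The inversion formula [1, Theorem 3], built from the fundamental matrix of an auxiliary ODE, is not used. Each distributed gain in (10) solves one coercive integral equation with a polynomial right-hand side.
- The synthesis results [1, Theorems 4 and 5] cancel boundary terms by means of five auxiliary variables. Lemma 3 dominates all of these terms with one scalar.

The last step is possible because the constant $\pi^2/2$ in (5) is tuned to functions that vanish at one endpoint. On functions that vanish at both endpoints it leaves a strict margin, and this margin also gives the endpoint rate $\nu$. Our threshold for $k$ is not optimized, so the gains (10) may be larger than those of [1]. The Appendix treats the latter.

### B. Backstepping and Modal Methods

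The methods of [3]–[6] stabilize plants of this type without assuming the SOS conditions, so the mere existence of a stabilizing controller is not new. They rely on the solvability of kernel PDEs, or on eigenfunction expansions, pole placement and tail estimates. They also do not construct gains from a given solution of the LMIs, which is the purpose of [1, Theorem 6]. The stability proof above does so using only calculus, the density of test functions and the invertibility of a coercive operator.

## X. Conclusion

We have proved the output feedback theorem of [1] from one interior identity and a codimension-one case of Finsler's lemma. Under the same LMI conditions, the proof gives the rate $\min\{\mu,\delta\}$ for arbitrary square-integrable initial states of the plant and the observer. We have not addressed the conjecture of [1] that the LMIs become feasible at sufficiently high degree.

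## Appendix: The Original Gains

Under the hypotheses of Theorem 1, we show that the gains of [1] give every rate $\kappa\in(0,\nu)$. In our notation, these gains are determined by

$$\mathcal R\mathcal Py=Y_1y(1)+\langle Y_2,y\rangle,\qquad\mathcal L\mathcal Qe=T_2e(1)+\langle T_1,e\rangle,$$

where

$$
\begin{aligned}
Y_2&=\partial_xK_1(1,\cdot),&2a(1)Y_1&<(aM'-\beta M)(1),\\
T_1&=a(1)\partial_xS_1(1,\cdot)-\beta(1)S_1(1,\cdot),&2T_2&<(aN'-\beta N)(1).
\end{aligned}
$$

This $T_1$ is the one used in the proof of [1, Theorem 5]. The statement of that theorem carries an additional factor $1/2$.

Identities (6) and (7) hold for all smooth $z$. If we assume only $z(0)=0$, the integrations by parts add

$$\big[2aMzz'+(aM'\pm\beta M)z^2\big](1)$$

to the right side of (8), with the upper sign for $\mathcal G=\mathcal A$. Moreover, for smooth $f,g\in\mathcal H$,

$$\mathfrak a(f,g)=\langle\mathcal Af,g\rangle-(af'g)(1)=\langle f,\mathcal A^\dagger g\rangle+f(1)(\beta g-ag')(1).$$

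It follows that $2\mathfrak a(\mathcal Py,y)$ and $2\mathfrak a(e,\mathcal Qe)$ equal the corresponding right sides of (8) plus, respectively,

$$(\beta M-aM')(1)\,y(1)^2-2a(1)y(1)\langle Y_2,y\rangle$$

and

$$(\beta N-aN')(1)\,e(1)^2-2e(1)\langle T_1,e\rangle.$$

Adding the feedback terms $2a(1)y(1)\mathcal R\mathcal Py$ and $2e(1)\mathcal L\mathcal Qe$ makes these two expressions nonpositive. By density, the left sides of (12) are therefore bounded on $\mathcal H$ by

$$-\nu\langle\mathcal Py,y\rangle-\alpha\epsilon W(y)\qquad\text{and}\qquad-\nu\langle\mathcal Qe,e\rangle-\alpha\epsilon W(e),$$

where $W(f)=\|f'\|^2-\frac{\pi^2}{4}\|f\|^2$. Wirtinger's inequality states that $W\ge0$ on $\mathcal H$. Choose $\tau\in(0,1]$ with $\tau\alpha\pi^2/4\le\nu-\kappa$. Then

$$-\alpha\epsilon W(f)\le-\tau\alpha\epsilon W(f)\le-\tau\alpha\epsilon\|f'\|^2+(\nu-\kappa)\epsilon\|f\|^2.$$

Since $\mathcal P,\mathcal Q\ge\epsilon I$, this proves (12) with $(\nu,\eta)$ replaced by $(\kappa,\tau\alpha\epsilon)$. The rest of the proof of Theorem 1 applies unchanged.
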